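# RECURSIVE FORECAST COMBINATION WITH TIME VARYING WEIGHTS: MINIMAX BOUNDS FOR HEAVY TAILED DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

We give a tuning-free procedure for combining forecasts and bound its loss relative to time varying weights chosen with hindsight. The bound holds for all convex losses and all data sequences. Under square loss it determines the minimax rate, up to logarithmic factors, for dependent data that satisfy only moment conditions. Six moments are necessary and sufficient for the rate attained with bounded data.

## 1. INTRODUCTION

This paper is about combining $K$ forecasts recursively so as to compete with weights that change over time. Let $S$ be one plus the total variation of those weights over $T$ dates. Theorem 1 in Sancetta (2010) bounds the excess loss, or regret, for convex losses and arbitrarily dependent data with exponential type tails. We make three contributions.

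1. We give a bound for every data sequence, in which each date is charged according to its own scale and curvature. Up to an absolute constant it implies Sancetta's bound for every choice of his tuning parameters.
2. For square loss, we deduce regret of order $K^{1/3}T^{1/3}S^{2/3}$, up to logarithms, from six moments. We also find the rate when fewer moments exist.
3. We prove lower bounds that match these rates in $T$, $S$, $K$, and the confidence level. For fixed $K$ and between two and six moments, endpoints excluded, they match up to a constant.

Two lines of work have advanced this problem since 2010. The first uses convexity alone. Zhang, Lu, and Zhou (2018) attain the rate $(TS)^{1/2}$ without knowing $S$, and Gokcesu and Kozat (2024) replace $T$ by the sum of squared gradient norms. Aggarwal (2026) finds the rate $T^{1/p}S^{1-1/p}$ when the gradient noise has $p\in(1,2]$ moments. Moulin, Esposito, and van der Hoeven (2025) treat heavy tails when the benchmark is a single forecast.

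The second line uses curvature. Baby and Wang (2021) obtain $T^{1/3}S^{2/3}$ for exp-concave losses. The dependence on dimension was improved by Zhang, Zhao, and Sugiyama (2025), Zhang, Wang, Zhao, and Jamieson (2026), Wang, Yang, et al. (2026), and Wang, Zhao, and Zhou (2026). Li et al. (2026) settled it in Euclidean geometry. These results need a curvature constant common to all dates. Under square loss this means bounded forecast errors.

Truncating the data does not reconcile the two lines. The difficulty is that the right learning rate depends on the size of the next error, which is unknown when the weights are chosen. Our algorithm makes it possible to choose that rate after the error is seen. For every finite number of moments above four, this improves by a power of $T/S$ on a direct application of either line (Section 3.3). The cost is computational, as explained in Section 3.4.

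Section 2 presents the algorithms and the upper bounds. Section 3 discusses them and states the lower bounds. The Appendix contains the proofs.

## 2. RECURSIVE COMBINATION WITHOUT BOUNDS ON THE DATA

Let $Y_t\in\mathbb R$ be the target and $X_t\in\mathbb R^K$ the forecasts, with $K\ge2$. The combined forecast is $\langle w_t,X_t\rangle$, where $w_t$ lies in the unit simplex $\mathcal S^K$ and depends only on $(Y_s,X_s)_{s<t}$. Write $l_t(w)=l(Y_t,\langle w,X_t\rangle)$. For reference weights $u=(u_1,\dots,u_T)$ in $\mathcal S^K$, define
$$R_T(u):=\sum_{t=1}^T[l_t(w_t)-l_t(u_t)],\qquad S=S(u):=1+\sum_{t=1}^{T-1}|u_t-u_{t+1}|_1 .$$

**Condition 1.** The function $l(y,\cdot)$ is convex on an interval containing the forecasts and has a finite subgradient $l'(y,z)$ at each point $z$ of that interval.

Let $I_t:=[\min_kX_{tk},\max_kX_{tk}]$. Let $\Delta_t$ be its length and $Z_t:=\max_k|Y_t-X_{tk}|$ the largest forecast error. The *scale* of date $t$ is
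$$a_t:=\Delta_t\max_{z\in I_t}|l'(Y_t,z)|,$$
so that $l_t$ varies by at most $a_t$ on $\mathcal S^K$.

The *inverse curvature* is a number $b_t\in[a_t,\infty]$ computed from $(Y_t,X_t)$. Whenever $a_t>0$ and $b_t<\infty$, we require $\exp\{-l(Y_t,\cdot)/b_t\}$ to be concave on $I_t$. This does not restrict the loss, because $b_t=\infty$ is always allowed. For the square loss $l(y,z)=(y-z)^2$ we use
$$a_t=2Z_t\Delta_t,\qquad b_t=4Z_t^2. \tag{1}$$

The main bounds need nothing more. To obtain rates we use the following condition, which concerns marginal distributions only.

**Condition 2.** For all $t$, $\|Z_t\|_r\le\sigma$ and $\|\Delta_t\|_q\le\delta$. Here $0<\delta\le\sigma$, $1<r<\infty$, $r\le q\le\infty$, and $1/r+1/q<1$.

Throughout, $\kappa:=6+\ln K$ and $L(x):=\ln(e^6+x)$, and KL denotes relative entropy. The letters $C$ and $c$ denote positive absolute constants, and $C_p$ depends only on $p$.

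### 2.1. Recursive Choice of the Weights

The first algorithm has one parameter $\lambda>0$. Put $\beta_j:=2^{-j}\lambda$ and $\mathcal J:=\{j\ge2:2^j\ge Kj^6\}$. For $j\in\mathcal J$, define
$$m_j:=\lceil2^j/j^3\rceil,\qquad G_j:=\{v\in m_j^{-1}\mathbb Z^K:|v|_1\le2\}.$$
Once observed, date $t$ is assigned to one of three types.

- It is *discarded* if $a_t=0$ or $a_t>\lambda$.
- Otherwise, it is of *class $j$* if $j\in\mathcal J$ and $4b_t\le\beta_j<8b_t$.
- Every remaining date is *linear*.

Let $\mathbf 1$ be the vector of ones and $\bar X_t$ the midpoint of $I_t$. Define
$$\bar w:=(w+\mathbf 1/K)/2,\qquad g_t:=l'(Y_t,\langle w_t,X_t\rangle)(X_t-\bar X_t\mathbf 1).$$
Then $|g_t|_\infty\le a_t/2$.

**Algorithm 1**

Set $w_1=\mathbf 1/K$, with no class active. Each active class $j$ carries a distribution $\nu_j$ on $G_j$ and a counter $\chi_j$. For $t=1,2,\dots$, predict with $w_t$ and observe the data. If the date is discarded, change nothing. Otherwise make two updates.

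*First update.* This is made only if the date is of some class $j$.

(a) If $j$ is not active, activate it. Set $\chi_j=0$ and $\nu_j(v)\propto\exp\langle\theta,v\rangle$, with $\theta$ chosen so that the mean is $w_t$.

(b) Multiply $\nu_j(v)$ by $\exp\{x_t(v)-x_t(v)^2\}$, where $x_t(v):=\langle g_t,w_t-v\rangle/\beta_j$. Add $(a_t/\beta_j)^2$ to $\chi_j$.

(c) If $\chi_j\ge1$, reset $\chi_j$ to zero and *smooth*: replace $\nu_j(v)$ by $\max_{v'\in G_j}\nu_j(v')\,m_j^{-2m_j|v-v'|_1}$.

(d) Normalize $\nu_j$.

*Second update.* Denote the current distributions of the active classes by $\nu_j'$. Let $h_t=g_t$ if the date is linear, and $h_t=0$ otherwise. Choose $w_{t+1}$ and the new distributions to minimize
$$\langle h_t,w\rangle+\lambda\,\mathrm{KL}(\bar w,\bar w_t)+\sum_{j\text{ active}}\beta_j\,\mathrm{KL}(\nu_j,\nu_j') \tag{2}$$
over $w\in\mathcal S^K$ and distributions $\nu_j$ on $G_j$ that **all have mean $w$**.

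Step (a) is possible by Lemma A.1. The function (2) is continuous and strictly convex on a nonempty compact convex set, so its minimizer is unique.

The cost of date $t$ will be measured by
$$\phi_t(\lambda):=\min\left\{a_t,\ \frac{a_t^2}{\lambda},\ \frac{Ka_t^2b_t}{\lambda^2}L(\lambda/b_t)^6\right\},\qquad\Phi_T(\lambda):=\sum_{t=1}^T\phi_t(\lambda). \tag{3}$$
Dates with $a_t=0$ contribute zero to all such sums. Since $L(x)^6/x$ is decreasing, $\phi_t$ is nonincreasing in $\lambda$. When $\lambda\le16b_t$, the third entry in (3) exceeds the second and can be dropped.

The second algorithm removes the need to choose $\lambda$. Let $\Lambda_t$ be the smallest $\Lambda\in\{2^n:n\in\mathbb Z\}$ with $\Phi_t(\Lambda)\le\kappa\Lambda$. Put $\Lambda_t=0$ as long as no positive $a_s$ has been observed.

**Algorithm 2**

Use equal weights while $\Lambda_{t-1}=0$. After each date on which $\Lambda_t$ increases, say to $\Lambda$, start fresh copies $i=0,1,\dots$ of Algorithm 1 with parameters $2^{-i}\Lambda$. Let $w_t^i$ be their weights. Until the next restart, use
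$$w_t=\sum_{i\ge0}\pi_{ti}w_t^i,\qquad\pi_{ti}\propto\frac{\exp\{-\Lambda^{-1}\sum_sl_s(w_s^i)\}}{(i+1)(i+2)},$$
where $s$ runs over the dates before $t$ since the restart.

Copies with sufficiently small parameters have discarded every date so far. Hence only finitely many copies differ from equal weights at any time.

### 2.2. Motivation via a Common Mean

The following calculation is informal. Exponential weighting on a grid of mesh $1/m$, with learning rate $1/\beta$, costs about $\beta m$ per unit of movement in the reference weights. If $\beta\gtrsim b_t$, it also costs about $Ka_t^2/(\beta m^2)$ on date $t$. Taking $\beta\approx b_t$ and $\beta m\approx\lambda$ gives the third entry of (3).

We do not know $b_t$ in advance, so we keep one distribution for each order of magnitude. The constraint in (2) makes them all issue the same forecast. The date can therefore be given to the appropriate class afterward. Imposing agreement costs nothing, because unbiased roundings of $u_t$ to the different grids also have a common mean. To our knowledge, this device is new.

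The other ingredients come from earlier work.

- Tracking by sharing mass and by projection is due to Herbster and Warmuth (1998, 2001). The shifted entropy appears in Buchbinder, Chen, Naor, and Shamir (2012).
- The quadratic surrogate in step (b) follows Hazan, Agarwal, and Kale (2007) and van Erven and Koolen (2016). Van der Hoeven, van Erven, and Kotłowski (2018) project a single distribution under a constraint on its mean.
- Unbiased random reference sequences are used by Wang, Yang, et al. (2026). Separating observations by magnitude parallels the batch analysis of Han and Wellner (2019).
- Algorithm 2 uses the prior of Zhang, Lu, and Zhou (2018) and the mixability gap analysis of de Rooij, van Erven, Grünwald, and Koolen (2014). Aggarwal (2026) also combines these two tools.

### 2.3. Theoretical Performance

The next two theorems hold for every data sequence, every $T$, and all $u_1,\dots,u_T\in\mathcal S^K$. In particular, the reference weights may depend on the whole sample and may have zero entries.

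**THEOREM 1.** *Under Condition 1, Algorithm 1 satisfies*
$$R_T(u)\le\kappa\lambda S+224\sum_{t=1}^T\min\left\{a_t,\ \frac{a_t^2}{\lambda},\ \frac{Ka_t^2b_t}{\lambda^2}L(\lambda/b_t)^6\right\}.$$

Sancetta's theorem corresponds to the middle entry, with each $a_t$ replaced by a bound on the sample maximum. The first entry limits the effect of outliers. The third uses curvature on the dates where it is available.

**THEOREM 2.** *Define $B_T(x):=\inf_{\lambda>0}\{\kappa\lambda x+\Phi_T(\lambda)\}$. Under Condition 1, Algorithm 2 satisfies*
$$R_T(u)\le C\,[B_T(S)+B_T(1)\ln\ln(16S)].$$

The corollaries all concern Algorithm 2. The iterated logarithm is absorbed in each of them.

**COROLLARY 1.** *Under Condition 1, the following bounds hold simultaneously.*

*(i) For $1<p\le2$,*
$$R_T(u)\le C_p(\kappa S)^{1-1/p}\Big(\sum_{t\le T}a_t^p\Big)^{1/p}.$$
*(ii) For $2<p<3$,*
$$R_T(u)\le C_p\,\kappa^{8/3}K^{1-2/p}S^{1-1/p}\Big(\sum_{t\le T}a_t^2b_t^{p-2}\Big)^{1/p}.$$
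*(iii) At the endpoint $p=3$,*
$$R_T(u)\le C\kappa^{2/3}L(T)^2K^{1/3}S^{2/3}\Big(\sum_{t\le T}a_t^2b_t\Big)^{1/3}.$$

These bounds involve only sums over dates, so Markov's inequality controls them under any form of dependence. We first apply them under the assumptions of Sancetta (2010).

**COROLLARY 2.** *Suppose Condition 1 holds, and $\Pr(|Y_t|>x)$ and $\Pr(|X_{tk}|>x)$ are at most $c_1\exp\{-c_2x^{c_3}\}$, where $c_1\ge1$ and $c_2,c_3>0$. For $\tau\ge0$, put*
$$M:=\{[\tau+\ln(c_1(K+1)T)]/c_2\}^{1/c_3}.$$
*Let $\bar l'(M)$ be the supremum of $|l'(y,z)|$ over admissible $y,z\in[-M,M]$. Each statement below holds for all $u$ with probability at least $1-e^{-\tau}$.*

*(i) $R_T(u)\le C(TS\ln K)^{1/2}M\,\bar l'(M)$.*

*(ii) Under square loss, with $C'$ depending only on $c_1,c_2,c_3$,*
$$R_T(u)\le C'(\kappa+\tau)^{2/c_3}\kappa^{2/3}L(T)^2K^{1/3}T^{1/3}S^{2/3}.$$

For tuning parameters $\eta>0$, $\alpha\in(0,1/2]$, and $\gamma\in(0,1]$, the bound in Sancetta's Theorem 1 is
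$$\frac{T^\alpha}{\eta}\Big(6\ln\frac K\gamma+\Big[\ln\frac K\gamma+K\Big](S-1)\Big)+\frac{\eta T^{1-\alpha}}{8(1-\alpha)}[M\,\bar l'(M)]^2.$$
By the arithmetic–geometric mean inequality, this is at least $(TS\ln K/2)^{1/2}M\,\bar l'(M)$. Part (i) therefore implies it up to an absolute constant. It also removes the factor $K$ from the movement term and the restriction $u_{tk}\ge\gamma/K$.

For square loss and $S=O(T^{1-\epsilon})$, part (ii) lowers the exponent of $T$ in his Corollary 3 from $1-\epsilon/2$ to $1-2\epsilon/3$, without knowledge of $\epsilon$.

We now turn to Condition 2. Define
$$p:=\begin{cases}(1/r+1/q)^{-1}&\text{if }1/r+1/q\ge1/2,\\ \min\{3,\ 1+r/2-r/q\}&\text{otherwise.}\end{cases}$$
Then $p\in(1,2]$ in the first case and $p\in(2,3]$ in the second. With $\sigma_\tau:=\sigma e^{\tau/r}$ and $\delta_\tau:=\delta e^{\tau/q}$, let
$$\mathcal R(s,\tau):=\begin{cases}\sigma_\tau\delta_\tau T^{1/p}s^{1-1/p}&\text{if }p\le2,\\[2pt] \min\big\{\sigma_\tau\delta_\tau(Ts)^{1/2},\ \sigma_\tau^{2-2/p}\delta_\tau^{2/p}K^{1-2/p}T^{1/p}s^{1-1/p}\big\}&\text{if }p>2.\end{cases}$$

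**COROLLARY 3.** *Under square loss and Condition 2, with probability at least $1-e^{-\tau}$,*
$$R_T(u)\le C_p\,\omega\,\mathcal R(S(u),\tau)\quad\text{for all }u,$$
*where $\omega=\kappa^{8/3}$ if $p<3$ and $\omega=\kappa^{2/3}L(T)^2$ if $p=3$. Moreover, for $s\ge1$,*
$$\mathrm E\max_{S(u)\le s}R_T(u)\le C_p\,\omega\,\mathcal R(s,0).$$

When $\sigma=\delta=1$ and $K^2S\le T$, two leading cases are as follows.

| Case | Moments | $\mathcal R(S,0)$ |
|---|---|---|
| $q=r$ | $2<r\le4$ | $T^{2/r}S^{1-2/r}$ |
| | $4<r<6$ | $K^{1-4/r}T^{2/r}S^{1-2/r}$ |
| | $r\ge6$ | $K^{1/3}T^{1/3}S^{2/3}$ |
| $q=\infty$ | $1<r\le2$ | $T^{1/r}S^{1-1/r}$ |
| | $2<r<4$ | $K^{(r-2)/(r+2)}T^{2/(r+2)}S^{r/(r+2)}$ |
| | $r\ge4$ | $K^{1/3}T^{1/3}S^{2/3}$ |

In summary, six moments of the forecast errors give the bounded data rate. Four suffice if the forecasts stay within a bounded distance of each other.

## 3. DISCUSSION

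### 3.1. Remarks on the Conditions

Condition 1 includes absolute and quantile losses, for which we may take $b_t=\infty$. For a twice differentiable loss, any $b_t\ge a_t$ with $(l')^2\le b_tl''$ on $I_t$ is admissible.

**Example 1.** For the LinEx loss $e^{\theta(y-z)}-\theta(y-z)-1$, one can take $b_t=(1+2|\theta|Z_t)e^{|\theta|Z_t}$. Under the tail condition of Corollary 2 with $c_3>1$, $\mathrm Eb_t^3$ is bounded in $t$. For fixed $K$, Corollary 1(iii) then gives regret $O_p(T^{1/3}S^{2/3}\ln^2T)$.

Condition 2 is unaffected by a trend common to the target and the forecasts. It is stated for the largest error. If each individual error has $L_r$ norm at most $\sigma_0$, it holds with $q=r$ and $\sigma=\delta=2K^{1/r}\sigma_0$.

### 3.2. Sharpness of the Bounds

In this section the loss is the square loss. A *rule* is any nonrandomized method that produces a real forecast from $X_t$ and $(Y_s,X_s)_{s<t}$. It need not use convex weights, and it may know all the parameters in the statements. We write $R_T(u)$ for its regret.

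**THEOREM 3.** *Fix the parameters of Condition 2, $2\le s\le T$, and $\tau\ge0$. For every rule there is a law satisfying Condition 2 under which, with probability at least $e^{-\tau}$,*
$$\max_{S(u)\le s}R_T(u)\ge c\,\mathcal R(s,\tau).$$

Thus both bounds in Corollary 3 are minimax up to the factor $C_p\omega$; for the expectation take $\tau=0$. For fixed $K$ and $p<3$ this factor is a constant. In particular, the moment thresholds in the table are exact.

Theorem 2 is also nearly optimal for each separate pattern of heteroskedasticity.

**THEOREM 4.** *Fix numbers $0<\bar\Delta_t\le2\bar Z_t$, $t\le T$. Let $\bar B_T$ be $B_T$ computed from $a_t=2\bar Z_t\bar\Delta_t$ and $b_t=4\bar Z_t^2$. For every $2\le s\le T$ and every rule, there are data with $Z_t\le\bar Z_t$ and $\Delta_t\le\bar\Delta_t$ such that*
$$\max_{S(u)\le s}R_T(u)\ge\frac{c\,\bar B_T(s)}{\kappa L(T)^8}.$$

Since (3) is nondecreasing in $a_t$ and $b_t$, all such data satisfy $B_T\le\bar B_T$. Advance knowledge of the envelopes $(\bar Z_t,\bar\Delta_t)$ therefore improves worst case regret by at most logarithmic factors.

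### 3.3. Comparison with Earlier Bounds

Take square loss, $q=r$, and fixed $K,\sigma,\delta$, and ignore logarithms. Write bounds in the form $T(S/T)^\vartheta$, so that larger $\vartheta$ is better.

Bounds based on convexity alone give $\vartheta=\min\{1/2,1-2/r\}$. These are the exponents of Corollary 1(i). They appear in Gokcesu and Kozat (2024) and Aggarwal (2026), and we do not claim them as new.

To apply a bounded data result such as that of Li et al. (2026), one can discard the dates with $Z_t^2>A$. The resulting bound has order $AT^{1/3}S^{2/3}+TA^{1-r/2}$. The best $A$ gives $\vartheta=\frac23(1-2/r)$, which exceeds $1/2$ only when $r>8$ and never reaches $2/3$.

Corollary 3 and Theorem 3 show that the correct exponent is
$$\vartheta=\min\{2/3,\ 1-2/r\}.$$
It is strictly larger than both earlier exponents whenever $4<r<\infty$.

The dependence on $K$ also improves. Here the Euclidean norm of the gradient can be of order $K^{1/2}$ even for bounded data. In terms of $S$, the bound of Li et al. (2026) then has a factor $K^{2/3}$, whereas ours has $K^{1/3}$.

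### 3.4. Further Remarks

The results have three limitations.

1. The gap $\omega$ between the upper and lower bounds remains. For fixed $K$ it has order $\ln^2T$ when $p=3$.
2. Optimality is claimed only for $s\ge2$. Faster rates are possible against time invariant weights (e.g., Hazan et al., 2007).
3. The grids $G_j$ are exponentially large in $K$, and they are used only when $\lambda/b_t$ is very large. The algorithms establish which rates are attainable but are not practical as they stand. Setting $b_t=\infty$ removes the grids and retains Corollaries 1(i) and 2(i).

## APPENDIX: Proofs

### A.1. Proofs of the Main Results

The lemmas used here are proved in Section A.2.

**Proof of Theorem 1.** The function $2^j/j^6$ is log-convex and is less than 2 at $j=2$ and $j=30$. Hence every $j\in\mathcal J$ is at least 31. Also $K\le m_j\le2^{j+1}/j^3$, so
$$\sum_{j\in\mathcal J}\beta_j\,j\,m_j\le2\lambda\sum_{j\ge31}j^{-2}\le\lambda/15. \tag{A.1}$$

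Fix the data. Let $V_j(\cdot)$ be the random rounding of Lemma A.3. Expectations in this proof refer only to that rounding. For $v\in\mathcal S^K$, define
$$\Psi_t(v):=-\lambda\sum_k\bar v_k\ln\bar w_{tk}-\sum_{j\text{ active}}\beta_j\,\mathrm E\ln\nu_j(V_j(v)),$$
using the state at the start of date $t$. Define $\Psi_t'$ in the same way from the state just before the second update.

We have $\Psi_t\ge0$ and $\Psi_1=\lambda\ln K$. Since $\bar w_{tk}\ge1/(2K)$, Lemmas A.2 and A.3 and (A.1) give
$$|\Psi_t(v)-\Psi_t(v')|\le\lambda\left(\tfrac12\ln(2K)+\tfrac{18}{15}\right)|v-v'|_1\le\kappa\lambda|v-v'|_1. \tag{A.2}$$

*The second update.* Let $F$ denote the function (2), and let $(w_{t+1},(\nu_j^+))$ be its minimizer. By Lemma A.1 each $\nu_j^+$ is strictly positive, so $F$ is differentiable there.

Let $Q_j$ be the law of $V_j(u_t)$. All the $Q_j$ have mean $u_t$, so $(u_t,(Q_j))$ is feasible. The function $F$ is an affine function plus a weighted sum of negative entropies. Its first-order optimality condition therefore gives
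$$F(u_t,(Q_j))\ge F(w_{t+1},(\nu_j^+))+\lambda\,\mathrm{KL}(\bar u_t,\bar w_{t+1})+\sum_j\beta_j\,\mathrm{KL}(Q_j,\nu_j^+).$$
By Pinsker's inequality,
$$F(w_{t+1},(\nu_j^+))\ge\langle h_t,w_{t+1}\rangle+\frac\lambda8|w_{t+1}-w_t|_1^2\ge\langle h_t,w_t\rangle-\frac{2|h_t|_\infty^2}{\lambda}.$$
Combine these inequalities. The entropies of $\bar u_t$ and $Q_j$ cancel, leaving
$$\langle h_t,w_t-u_t\rangle\le\Psi_t'(u_t)-\Psi_{t+1}(u_t)+2|h_t|_\infty^2/\lambda. \tag{A.3}$$

We now bound
$$\varepsilon_t:=l_t(w_t)-l_t(u_t)-\Psi_t(u_t)+\Psi_{t+1}(u_t)$$
for each type of date. We shall use one numerical fact. If $j\ge2$ and $4b_t\le\beta_j<8b_t$, then $2^j\le\lambda/b_t\le8\cdot2^j$. Since $8/(\ln2)^6<73$,
$$\frac{Kj^6}{2^j}\le73\,\frac{Kb_t}{\lambda}L(\lambda/b_t)^6. \tag{A.4}$$

*Discarded dates.* The state does not change, so $\varepsilon_t\le a_t=\phi_t(\lambda)$.

*Linear dates.* Here $\Psi_t'=\Psi_t$. Convexity and (A.3) give $\varepsilon_t\le a_t^2/(2\lambda)$. If $\lambda<16b_t$, then $\phi_t(\lambda)=a_t^2/\lambda$. Otherwise $4b_t\le\beta_j<8b_t$ for some $j\ge2$ outside $\mathcal J$, and the left side of (A.4) exceeds one. In both cases $\varepsilon_t\le73\phi_t(\lambda)$.

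*Dates of class $j$.* Put $\rho_t:=\langle g_t,w_t-u_t\rangle$, so $|\rho_t|\le a_t\le b_t$. The tangent inequality for the concave function $\exp\{-l_t/b_t\}$ gives
$$l_t(w_t)-l_t(u_t)\le b_t\ln(1+\rho_t/b_t)\le\rho_t-\frac{\rho_t^2}{4b_t}\le\rho_t-\frac{\rho_t^2}{\beta_j}. \tag{A.5}$$
Here we used $\ln(1+x)\le x-x^2/4$ on $(-1,1]$.

On $G_j$ we have $|x_t|\le3a_t/(2\beta_j)\le3/8$, and hence $\exp\{x_t-x_t^2\}\le1+x_t$. Before step (b), $\nu_j$ has mean $w_t$, so $x_t$ has mean zero under $\nu_j$. The total mass after step (b) is therefore at most one.

Smoothing lowers no value, and multiplies the total mass by at most
$$\sum_{z\in\mathbb Z^K}m_j^{-2|z|_1}=\left(\frac{1+m_j^{-2}}{1-m_j^{-2}}\right)^K\le\exp\{3K/m_j^2\}.$$
Let $\iota_t$ be the indicator that smoothing occurs. With $\nu_j$ denoting the distribution before step (b), we obtain
$$\ln\nu_j'(v)-\ln\nu_j(v)\ge x_t(v)-x_t(v)^2-3K\iota_t/m_j^2.$$
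Evaluate this at $V_j(u_t)$ and use Lemma A.3:
$$\beta_j\,\mathrm E\ln\frac{\nu_j'(V_j(u_t))}{\nu_j(V_j(u_t))}\ge\rho_t-\frac{\rho_t^2}{\beta_j}-\frac{Ka_t^2}{16\beta_jm_j^2}-\frac{3K\beta_j\iota_t}{m_j^2}.$$
By (A.3), $\Psi_{t+1}(u_t)\le\Psi_t'(u_t)$. By Lemma A.2, activation adds at most $75\beta_jjm_j$ to the potential. Together with (A.5), these facts give
$$\varepsilon_t\le\frac{Ka_t^2}{16\beta_jm_j^2}+\frac{3K\beta_j\iota_t}{m_j^2}+75\beta_jjm_j\,1\{j\text{ is activated at }t\}.$$

By (A.1), the activation terms total at most $5\lambda$. The counter ensures that $\sum\iota_t\le\sum(a_t/\beta_j)^2$, where both sums run over the dates of class $j$ up to $T$. The other two terms are therefore covered by charging each such date
$$\frac{49}{16}\,\frac{Ka_t^2}{\beta_jm_j^2}\le\frac{49}{16}\,\frac{a_t^2}{\lambda}\,\frac{Kj^6}{2^j}\le224\,\phi_t(\lambda).$$
The last step uses $a_t\le\lambda$, $Kj^6\le2^j$, and (A.4).

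*Summation.* We have shown that $\sum_t\varepsilon_t\le5\lambda+224\Phi_T(\lambda)$. Since $\Psi_{T+1}\ge0$,
$$R_T(u)\le\Psi_1(u_1)+\sum_{t<T}[\Psi_{t+1}(u_{t+1})-\Psi_{t+1}(u_t)]+\sum_{t\le T}\varepsilon_t .$$
By (A.2), this is at most $\kappa\lambda S+224\Phi_T(\lambda)$. ∎

**Proof of Theorem 2.** We may assume $\Lambda_T>0$, since otherwise the regret is zero. For any $\lambda>0$, each power of two $\Lambda\ge\lambda+\Phi_T(\lambda)/\kappa$ satisfies $\Phi_T(\Lambda)\le\kappa\Lambda$. Hence
$$\kappa\Lambda_T\le2B_T(1). \tag{A.6}$$

The sequence $\Lambda_t$ is nondecreasing. Moreover $a_t\le\kappa\Lambda_t$: if $a_t>\Lambda_t$, then $a_t=\phi_t(\Lambda_t)\le\kappa\Lambda_t$. The dates on which $\Lambda_t$ increases thus contribute at most $2\kappa\Lambda_T$ in total. Dates with $\Lambda_t=0$ contribute nothing.

The remaining dates form intervals $\mathcal T=\{t\le T:\Lambda_{t-1}=\Lambda_t=\Lambda\}$, at most one for each power of two $\Lambda\le\Lambda_T$. Each begins with a restart and satisfies $\sum_{\mathcal T}\phi_t(\Lambda)\le\kappa\Lambda$. On such an interval define
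$$\hat l_t:=-\Lambda\ln\sum_i\pi_{ti}\exp\{-l_t(w_t^i)/\Lambda\}.$$

We claim that $l_t(w_t)-\hat l_t\le\phi_t(\Lambda)$. This is clear if $a_t=0$. If $a_t>0$ and $b_t\le\Lambda$, then $\exp\{-l_t/\Lambda\}$ is concave, and the difference is nonpositive by Jensen's inequality. If $b_t>\Lambda$, then convexity, the range bound $a_t$, and Hoeffding's lemma bound it by $\min\{a_t,a_t^2/(8\Lambda)\}\le\phi_t(\Lambda)$.

The prior weights sum to one, and the sum of the $\hat l_t$ telescopes. For every $i$, therefore,
$$\sum_{\mathcal T}[l_t(w_t)-l_t(w_t^i)]\le\kappa\Lambda+2\Lambda\ln(i+2).$$

Fix $\lambda'>0$. Let $\lambda$ be the smallest power of two that is at least $\max\{\lambda',\Lambda_T/S\}$. On $\mathcal T$, compare with the copy whose parameter is $\min\{\lambda,\Lambda\}$. Its index is at most $\log_2S$. If $P_{\mathcal T}$ is the variation of $u$ within $\mathcal T$, Theorem 1 bounds the regret of this copy by
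$$\kappa\Lambda+\kappa\lambda P_{\mathcal T}+224\Big[\kappa\Lambda+\sum_{\mathcal T}\phi_t(\lambda')\Big].$$
The values of $\Lambda$ sum to at most $2\Lambda_T$, so
$$R_T(u)\le C\kappa\Lambda_T\ln\ln(16S)+\kappa\lambda S+224\Phi_T(\lambda').$$
Now use $\lambda S\le2\lambda'S+2\Lambda_T$ and (A.6), and minimize over $\lambda'$. ∎

**Proof of Corollary 1.** Suppose that $\Phi_T(\lambda)\le\lambda+W^p\lambda^{1-p}$ for all $\lambda$, with $0<W<\infty$; the cases $W=0$ and $W=\infty$ are trivial. The choice $\lambda=W(\kappa x)^{-1/p}$ gives $B_T(x)\le3W(\kappa x)^{1-1/p}$ for $x\ge1$. Since $\ln\ln(16S)\le C_pS^{1-1/p}$, Theorem 2 yields
$$R_T(u)\le C_pW(\kappa S)^{1-1/p}.$$
It remains to find $W$ in each case.

(i) We have $\min\{a_t,a_t^2/\lambda\}\le a_t^p\lambda^{1-p}$. Take $W^p=\sum a_t^p$.

(ii) For $x=K\kappa^6z$ with $z\ge1$, we have $L(x)\le C\kappa(1+\ln z)$. Since $p-2<1$, it follows that for all $x>0$,
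$$\min\{1,KL(x)^6/x\}\le C_p(K\kappa^6/x)^{p-2}.$$
Apply this with $x=\lambda/b_t$ and take $W^p=C_p(K\kappa^6)^{p-2}\sum a_t^2b_t^{p-2}$. The resulting power of $\kappa$ is $7-13/p\le8/3$.

(iii) Dates with $b_t\le\lambda/T$ contribute at most $\lambda$ to $\Phi_T(\lambda)$, because $a_t\le b_t$. On the other dates, $L(\lambda/b_t)\le L(T)$. Take $W^3=KL(T)^6\sum a_t^2b_t$. ∎

**Proof of Corollary 2.** (i) By the union bound, with probability at least $1-e^{-\tau}$ all $|Y_t|$ and $|X_{tk}|$, $t\le T$, are at most $M$. Then $a_t\le2M\,\bar l'(M)$. Apply Corollary 1(i) with $p=2$, and note that $\kappa\le10\ln K$.

(ii) Put $n=\kappa+\tau\ge6$. Integrating the tails bounds $\|Y_t\|_n$ and $\|X_{tk}\|_n$ by $C'n^{1/c_3}$. Since $K^{1/n}\le e$, the same holds for $\|Z_t\|_n$ with a larger $C'$. By Markov's inequality, with probability at least $1-e^{-\tau}$,
$$\Big(\frac1T\sum_tZ_t^6\Big)^{1/6}\le\Big(\frac1T\sum_tZ_t^n\Big)^{1/n}\le eC'n^{1/c_3}.$$
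By (1), $a_t^2b_t\le64Z_t^6$. Apply Corollary 1(iii). ∎

**Proof of Corollary 3.** By Markov's inequality, with probability at least $1-e^{-\tau}$,
$$\sum_tZ_t^r\le2T\sigma_\tau^r\quad\text{and}\quad\sum_t\Delta_t^q\le2T\delta_\tau^q.$$
For $q=\infty$, read the second inequality as $\max_t\Delta_t\le\delta$. On this event Hölder's inequality gives
$$\sum_tZ_t^x\Delta_t^y\le2T\sigma_\tau^x\delta_\tau^y\qquad\text{whenever }x,y>0\text{ and }x/r+y/q\le1.$$
If $p\le2$, use $(x,y)=(p,p)$ in Corollary 1(i). If $p>2$, use $(2,2)$ in part (i) and $(2p-2,2)$ in part (ii) or (iii). The definition of $p$ makes these pairs admissible. With (1), this proves the first claim.

Finally, $\mathcal R(s,\tau)$ increases with $s$ and is at most $e^{\tau/\min\{p,2\}}\mathcal R(s,0)$. Since $p>1$, integrating the tail bound proves the second claim. ∎

**Proof of Theorem 3.** Put $P=s-1\ge s/2$. For a real $x\in[P,T]$, let
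$$n=\lceil x\rceil,\qquad y=\tfrac18\sigma_\tau(T/x)^{1/r},\qquad d=\tfrac18\delta_\tau(T/x)^{1/q}\le y.$$
Choose $J=\lfloor T/n\rfloor\ge T/(4x)$ disjoint sets of $n$ dates. For each set, take the data sequence given by Lemma A.4 with $a=yd$, $b=y^2$, and $y_t=y$. Give each of these sequences probability $e^{-\tau}/J$. Give the remaining probability to the zero sequence.

At any given date the data are nonzero with probability at most $4e^{-\tau}x/T$. Also $Z_t\le2y$ and $\Delta_t\le2d$. Hence Condition 2 holds. Since $n\ge x\ge P$, with probability at least $e^{-\tau}$ the maximal regret is at least $c\min\{f_2(x),f_3(x)\}$, where
$$f_2(x):=yd(xP)^{1/2},\qquad f_3(x):=(Ky^4d^2x)^{1/3}P^{2/3}.$$
The ratio $(f_3/f_2)^6=K^2y^2P/(d^2x)$ is continuous in $x$ and exceeds one at $x=P$.

If $p\le2$, take $x=P$. This gives $f_2(P)=\sigma_\tau\delta_\tau T^{1/p}P^{1-1/p}/64$, as required.

Let $p>2$. If $f_3(T)\ge f_2(T)$, then $x=T$ gives the first entry of the minimum defining $\mathcal R$, up to an absolute constant. If $f_3(T)<f_2(T)$ and $p=3$, then $x=T$ gives the second entry.

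In the remaining case $p<3$, and there is an $x$ with $f_2(x)=f_3(x)$. The $p$th power of this common value is
$$f_2^{6-2p}f_3^{3p-6}=K^{p-2}y^{2p-2}d^2x\,P^{p-1}=8^{-2p}K^{p-2}\sigma_\tau^{2p-2}\delta_\tau^2\,T\,P^{p-1},$$
because $(2p-2)/r+2/q=1$. This again gives the second entry. ∎

**Proof of Theorem 4.** Let $a_t,b_t$ be as in the statement, and let $\phi_t^0$ be (3) without the factor $L(\lambda/b_t)^6$. By continuity there is a $\lambda>0$ with $\sum_t\phi_t^0(\lambda)=\lambda s$. Separating the dates with $b_t\le\lambda/T$, as in the proof of Corollary 1(iii), gives
$$\bar B_T(s)\le\kappa\lambda s+\lambda+L(T)^6\lambda s\le C\kappa L(T)^6\lambda s. \tag{A.7}$$

Dates with $a_t<\lambda/T$ contribute at most $\lambda\le\lambda s/2$ to $\sum_t\phi_t^0(\lambda)$. Every other date has $\lambda/T\le a_t\le\lambda T$, since $a_t>\lambda$ implies $a_t=\phi_t^0(\lambda)\le\lambda s$. Replacing $b_t$ by $b_t':=\min\{b_t,\lambda T\}\ge a_t$ does not change $\phi_t^0(\lambda)$.

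Group these other dates by the powers of two $a\le b$ for which $a_t\in[a,2a)$ and $b_t'\in[b,2b)$. There are at most $CL(T)^2$ groups. Some group, of size $n$, therefore satisfies
$$n\min\{a,\ a^2/\lambda,\ Ka^2b/\lambda^2\}\ge\epsilon\lambda s,\qquad\epsilon:=c/L(T)^2\le1.$$
Consequently each of $an$, $a(ns)^{1/2}$, and $(Ka^2bn)^{1/3}s^{2/3}$ is at least $\epsilon\lambda s$.

Apply Lemma A.4 to this group with $P=s-1$, $y_t=\bar Z_t/2$, and $(a/16,b/16)$ in place of $(a,b)$. Then $y_t^2\ge b/16$ and $d_t\le\bar\Delta_t/4$, so the data respect the envelopes. The regret is at least $c\epsilon\lambda s$. Comparison with (A.7) completes the proof. ∎

### A.2. Auxiliary Lemmas

In the first three lemmas, fix $j\in\mathcal J$ and write $m=m_j$ and $G=G_j$. Recall that $K\le m\le2^j$. The grid contains $\pm2e_k$ for each coordinate vector $e_k$.

**LEMMA A.1.** *Let $\nu'$ be a strictly positive distribution on $G$, and let $w\in\mathcal S^K$. There is a distribution $\nu(v)\propto\nu'(v)\exp\langle\theta,v\rangle$ with mean $w$. It uniquely minimizes $\mathrm{KL}(\cdot,\nu')$ among distributions with that mean.*

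**Proof.** We have $\max_{v\in G}\langle\theta,v-w\rangle\ge|\theta|_\infty$. Hence $\theta\mapsto\sum_v\nu'(v)\exp\langle\theta,v-w\rangle$ attains its minimum. The first-order condition says that the corresponding $\nu$ has mean $w$. Because $\ln(\nu/\nu')$ is affine, every $Q$ with mean $w$ satisfies $\mathrm{KL}(Q,\nu')=\mathrm{KL}(Q,\nu)+\mathrm{KL}(\nu,\nu')$. ∎

**LEMMA A.2.** *In Algorithm 1, immediately after the activation of class $j$ and at the start of every later date, all $v,v'\in G$ satisfy*
$$|\ln\nu_j(v)-\ln\nu_j(v')|\le18jm|v-v'|_1,\qquad-\ln\nu_j(v)\le75jm.$$

**Proof.** Lipschitz constants refer to $|\cdot|_1$. First,
$$|G|\le\sum_{z\in\mathbb Z^K}e^{2m-|z|_1}\le e^{2m+K}\le e^{3m}.$$

At activation $\ln\nu_j$ is affine. Just after smoothing it is Lipschitz with constant $2m\ln m$. Since the most recent of these events, it has changed only by affine functions (Lemma A.1) and by terms $-x_t^2$. Each such term has Lipschitz constant at most $\frac32(a_t/\beta_j)^2$ on $G$. These constants sum to at most $\frac32\chi_j<\frac32$. Thus
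$$\ln\nu_j(v)=f(v)+\langle\theta,v\rangle,$$
where $f$ has Lipschitz constant at most $2m\ln m+\frac32\le3jm$.

At the times in question, $\nu_j$ has a mean $w\in\mathcal S^K$. Choose $v^*\in G$ with $\langle\theta,v^*\rangle=2|\theta|_\infty$. The entropy of $\nu_j$ is at most $3m$, and $G$ has diameter 4. Therefore
$$3m\ge\ln\nu_j(v^*)-\sum_v\nu_j(v)\ln\nu_j(v)\ge-12jm+\langle\theta,v^*-w\rangle\ge-12jm+|\theta|_\infty.$$
So $\ln\nu_j$ has Lipschitz constant at most $15jm+3m\le18jm$. Some point has mass at least $e^{-3m}$, and hence $-\ln\nu_j(v)\le3m+72jm\le75jm$ for every $v$. ∎

**LEMMA A.3.** *Let $U$ be uniform on $[0,1)^K$. For $v\in\mathcal S^K$, define $V_j(v):=\lfloor mv+U\rfloor/m$, coordinate by coordinate. Then $V_j(v)\in G$, and for all $v'\in\mathcal S^K$ and $g\in\mathbb R^K$,*
$$\mathrm EV_j(v)=v,\qquad\mathrm E|V_j(v)-V_j(v')|_1=|v-v'|_1,\qquad\mathrm{Var}\langle g,V_j(v)\rangle\le\frac{K|g|_\infty^2}{4m^2}.$$

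**Proof.** The coordinates are nonnegative and sum to at most $1+K/m\le2$. The identity $\mathrm E\lfloor x+U_k\rfloor=x$ gives the mean. Since $\lfloor x+U_k\rfloor$ is monotone in $x$, it also gives the second equality. The coordinates are independent and each takes at most two values, $1/m$ apart. This gives the variance bound. ∎

The last lemma uses random signs in blocks, a standard device (e.g., Zhang, Lu, and Zhou, 2018; Li et al., 2026). Here the scale may vary across dates.

**LEMMA A.4.** *Take square loss, $P\ge1$, $0<a\le b$, and a set $\mathcal T\subseteq\{1,\dots,T\}$ of $n\ge1$ dates. For $t\in\mathcal T$, let $y_t\ge b^{1/2}$ and $d_t:=a/y_t$. For every rule there are data, zero outside $\mathcal T$ and with $|Y_t|\le y_t$ and $|X_{tk}|\le d_t$ on $\mathcal T$, such that*
$$\max_{S(u)\le1+P}R_T(u)\ge c\min\{an,\ a(nP)^{1/2},\ (Ka^2bn)^{1/3}P^{2/3}\}.$$

**Proof.** For $P\ge n$ the minimum equals $an$, so we may assume $P\le n$. Put
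$$K':=\lfloor K/2\rfloor,\qquad N:=\left\lceil\max\left\{P,\ \left(\frac{nP^2a^2}{b^2K'^2}\right)^{1/3}\right\}\right\rceil\le n,\qquad\rho:=\frac{P}{4N}.$$
Take $N$ successive blocks of $n':=\lfloor n/N\rfloor$ dates of $\mathcal T$, so that $Nn'\ge n/2$. Set the data to zero on all other dates. Those dates contribute nonnegative regret.

Within the blocks, let $\epsilon_t$ and $\xi_{tk}$, $k\le K'$, be independent uniform signs. Set $Y_t=y_t\epsilon_t$. Use the $K'$ pairs of forecasts $\pm d_t\xi_{tk}$, together with a zero forecast if $K$ is odd. The forecast of the rule is independent of $\epsilon_t$, so its expected loss is at least $y_t^2$.

For a given block, let $\psi_k$ be the sign of $\sum_t\epsilon_t\xi_{tk}$ over the block, with $\operatorname{sign}(0)=0$. Give the $k$th pair the reference weights $(1\pm\rho\psi_k)/(2K')$, and change the weights only between blocks. Their total variation is at most $2\rho N\le P$.

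With $\zeta_t:=K'^{-1}\sum_k\psi_k\epsilon_t\xi_{tk}$, we have
$$y_t^2-l_t(u_t)=2\rho a\zeta_t-\rho^2d_t^2\zeta_t^2.$$
The products $\epsilon_t\xi_{tk}$ are independent uniform signs. Hence $\zeta_t$ is an average of $K'$ independent variables bounded by one in absolute value. By exchangeability within the block, their mean is $\mu=\mathrm E|H|/n'$, where $H$ is a sum of $n'$ independent signs.

Since $\mathrm EH^2=n'$ and $\mathrm EH^4\le3n'^2$, Hölder's inequality gives
$$1\ge\mu\ge(3n')^{-1/2}\ge(N/(3n))^{1/2}.$$
Also $\mathrm E\zeta_t^2\le\mu^2+1/K'$ and $d_t^2\le a^2/b\le a$. Consequently
$$\mathrm E[y_t^2-l_t(u_t)]\ge\rho a\left(\mu-\frac{\rho a}{bK'}\right)\ge\frac{\rho a\mu}{2},$$
because the choice of $N$ gives $\rho a/(bK')\le\frac14(N/n)^{1/2}\le\mu/2$.

Summing over the blocks, the expected regret is at least $aP(n/N)^{1/2}/(16\sqrt3)$. Some realization of the signs attains at least this value. Finally, $N$ is at most twice the maximum in its definition, and $K'\ge K/3$. Substitution gives the stated bound. ∎
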